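# The Exact Price of Hindsight and of Non-Monotone Rewards in Generate-Rank-Verify Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In generative active search, a policy samples scored candidates and pays a verifier until one is accepted. Dughmi, Haghifam and Kalayci showed that if acceptance is monotone in the score, a policy that knows nothing else comes within a constant factor of the best score threshold. Their experiments use a stronger benchmark, which picks the generation and verification budgets in hindsight. We determine exactly how far the guarantee extends.

Let $\gamma$ be the ratio of verification cost to generation cost. Against the hindsight benchmark, no policy beats the factor $1+\ln(1+\gamma)$, even on a monotone instance that it knows completely. Without monotonicity, no policy beats the same factor against the best threshold. One rank-based policy, DEFER, attains both bounds for every $\gamma>0$. It needs no assumption on the reward model, and its guarantee also holds for every finite pool in random order.

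We then replace thresholds by an arbitrary class of filters and find the optimal ratio up to a lower-order additive term. The centered star number, which governs the realizable binary problem, no longer determines the answer. As $\gamma$ grows, the optimal ratio converges to exactly the centered eluder dimension, and its order is $1$, $\log\gamma$ or $\gamma$.

## 1 Introduction

A common way to solve a hard problem with a language model is to sample many responses, score them with a reward model, and send the promising ones to a verifier. Sampling and verification both cost something, and the right balance depends on the prompt. Dughmi, Haghifam and Kalayci [DHK26] formalized this task as *generative active search*. They assume that the probability of acceptance is non-decreasing in the score. The best policy that knows the instance is then a score threshold, and their policy ADAP costs at most $154$ times as much in expectation.

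Their experiments suggest two ways to strengthen this theorem. The first concerns the benchmark. They compare ADAP with SampleAware, which sees the labels of a trial and then chooses how many responses to generate and how many of the top-ranked ones to verify. At their default costs, ADAP pays about three to four times as much as SampleAware. No theorem in their paper covers this comparison.

The second concerns the assumption. Their reward model ranks better than chance on only 70% of their mathematics problems [DHK26, Appendix B.2]. They prove that, with no assumption, a policy cannot stay within a constant factor of the fully informed optimum. That leaves open a more modest goal, in the spirit of agnostic learning: assume nothing, and compete only with the best threshold.

We therefore ask: does a constant-factor guarantee survive a hindsight benchmark, or the loss of monotonicity? It survives neither, and the two changes have exactly the same price.

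### 1.1 Contributions

Let a scored sample cost $1$ and a verifier call cost $\gamma>0$. The table lists the best competitive ratio for a policy that does not know the instance. The last three entries are new, and each is exact for every $\gamma$.

| Benchmark | Monotone acceptance | Arbitrary acceptance |
|---|---|---|
| Best threshold | at most $154$ [DHK26] | $1+\ln(1+\gamma)$ |
| SampleAware | $1+\ln(1+\gamma)$ | $1+\ln(1+\gamma)$ |

1. **Two lower bounds.** On monotone instances, even the distribution-aware optimum can lose a factor arbitrarily close to $1+\ln(1+\gamma)$ to SampleAware (Theorem 3.1). On single-peaked instances, every policy can be made to lose the same factor to the best threshold (Theorem 3.2). If monotonicity holds only up to a factor $\beta$, the optimal ratio against thresholds is $\Theta(\min\{\beta,\log\gamma\})$ (Theorem 3.3).

2. **An exactly optimal policy: DEFER.** The policy delays each candidate by $\gamma$ rounds for every earlier candidate that outranks it. It is $(1+\ln(1+\gamma))$-competitive with SampleAware on every instance, and on every fixed pool in random order (Theorem 4.1). The latter is the experimental protocol of [DHK26].

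3. **Agnostic search over arbitrary classes.** For every class of filters we define a capacity $\Psi$ and show that the optimal ratio lies between $\Psi$ and $\Psi+2\sqrt\Psi+2$ (Theorems 5.3 and 5.4). The ratio never exceeds the centered eluder dimension, and converges to it as $\gamma\to\infty$ (Theorem 5.5).

Related work is discussed in Appendix A. All proofs are in Appendices B–D.

## 2 Problem Setup

We use the model of [DHK26], with costs scaled so that $c_{\rm rew}=1$ and $c_{\rm ver}=\gamma$.

**Definition 2.1.** An *instance* is a distribution $\mathcal D$ on a score space $\mathcal Z$, together with a success function $h^\star:\mathcal Z\to[0,1]$ of positive mean. Candidates $(Z_i,V_i)$, $i\ge1$, are i.i.d., with $Z_i\sim\mathcal D$ and $V_i\mid Z_i\sim\mathrm{Bernoulli}(h^\star(Z_i))$. A candidate is *positive* if $V_i=1$ and *negative* otherwise.

**Definition 2.2.** A *policy* $\mathcal A$ is a randomized sequential procedure with two actions. It can pay $1$ to see the score of the next candidate, or pay $\gamma$ to see the label of a generated, unverified candidate. It stops at the first positive label. Its total cost is $J(\mathcal A;h^\star,\mathcal D)$, which is infinite if it never stops.

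We omit the instance from the notation when it is clear. Until Section 5, $\mathcal Z=\mathbb R$. One candidate *outranks* another if its score is higher. Ties are broken by independent uniform keys, which the policy sees along with the scores.

### 2.1 Benchmarks

**Distribution-aware optimum.** Let $J^\star$ be the least expected cost of a policy that knows $(\mathcal D,h^\star)$. By [DHK26, Theorem 3.2],
$$J^\star=\gamma/\tau,\quad\text{where $\tau\in(0,1)$ is the unique solution of}\quad \gamma\,\mathbb E\big[(h^\star(Z)-\tau)_+\big]=\tau. \tag{1}$$

**Best filter.** A *filter* is a set $F\subseteq\mathcal Z$. Its policy verifies a candidate on arrival exactly when the score lies in $F$, and has expected cost
$$J_F=\frac{1+\gamma\,\mathcal D(F)}{\mathbb E\big[h^\star(Z)\mathbf 1\{Z\in F\}\big]}\ \ge\ 1+\gamma .$$
For a class $\mathcal F$ of filters, put $J_{\mathcal F}=\inf_{F\in\mathcal F}J_F$. We write $J_{\rm thr}$ when $\mathcal F$ consists of the thresholds $[t,\infty)$. For non-decreasing $h^\star$, [DHK26, Lemma D.1 and Theorem 4.2] prove
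$$J^\star=J_{\rm thr}\qquad\text{and}\qquad \mathbb E[J(\mathrm{ADAP})]\le154\,J_{\rm thr}. \tag{2}$$

**SampleAware.** Following [DHK26, Section 5.2], let $J_{\rm SA}$ be the least value of $n+\gamma k$ such that the $k$ top-ranked candidates among the first $n$ include a positive. This is a random variable.

Let $d_i$ be the number of candidates before $i$ that outrank $i$. The cheapest pair $(n,k)$ that reaches candidate $i$ is $(i,d_i+1)$, so
$$J_{\rm SA}=\gamma+K,\qquad K:=\min_{i:\,V_i=1}(i+\gamma d_i). \tag{3}$$
A threshold policy that stops at $i$ has verified $i$ and every earlier candidate that outranks it. Hence, on every instance,
$$\mathbb E[J_{\rm SA}]\le J_{\rm thr}. \tag{4}$$

## 3 Limits of the Constant-Factor Guarantee

We first keep monotonicity and strengthen the benchmark. The resulting gap does not come from ignorance of the instance, since it affects even $J^\star$.

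**Theorem 3.1.** *For every $\gamma>0$ and $\rho<1+\ln(1+\gamma)$, there is an instance with non-decreasing $h^\star$ on which $J^\star\ge\rho\,\mathbb E[J_{\rm SA}]$.*

The instance has a very rare band of top scores that always pass. All other scores pass with the same small probability. A policy has no reason to prefer any of these other candidates. SampleAware, however, profits whenever one of the positives among them happens to arrive early or rank high, and there are about $\ln\gamma$ scales on which arrival time can be traded against rank.

Next we keep the threshold benchmark and drop monotonicity.

**Theorem 3.2.** *For every $\gamma>0$ and $\rho<1+\ln(1+\gamma)$, there is a finitely supported $\mathcal D$ with the following property. For every policy $\mathcal A$, even one that knows $\mathcal D$, some single-peaked $h^\star$ satisfies $\mathbb E[J(\mathcal A)]\ge\rho\,J_{\rm thr}$.*

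The loss sets in gradually. For $\beta\ge1$, call $h^\star$ *$\beta$-monotone* if $h^\star(z)\le\beta\,h^\star(z')$ whenever $z\le z'$.

**Theorem 3.3.** *Let $\gamma\ge2$. The optimal competitive ratio against $J_{\rm thr}$ over $\beta$-monotone instances is at least $\frac16\min\{\beta,\lfloor\log_2\gamma\rfloor\}$ and at most $\min\{154\beta,\,1+\ln(1+\gamma)\}$.*

## 4 DEFER: An Optimal Policy

One policy matches Theorems 3.1 and 3.2. It uses only comparisons between scores, and it draws a single random number.

> **Algorithm 1: DEFER**
>
> Draw $\theta\sim\mathrm{Unif}[0,1)$. In each round $t=1,2,\dots$:
>
> 1. Generate candidate $t$, and count the number $d_t$ of earlier candidates, verified or not, that outrank it.
> 2. Declare candidate $t$ *due* in round $t+\lfloor\gamma d_t+\theta\rfloor$.
> 3. Verify the candidates due in round $t$, from highest to lowest rank. Stop at the first positive.

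We also run DEFER on a *finite pool*, meaning $N$ candidates with a fixed strict ranking and fixed labels. Steps 1 and 2 are then skipped after round $N$, and $J_{\rm SA}$ is still given by (3).

**Theorem 4.1.** *Let $\gamma>0$. Suppose the candidates are either*

*(a) a finite pool containing a positive, presented in uniformly random order, or*

*(b) i.i.d. draws from an arbitrary instance.*

*Then*
$$\mathbb E[J(\mathrm{DEFER})]\le\big(1+\ln(1+\gamma)\big)\,\mathbb E[J_{\rm SA}].$$

By (4), the same bound holds against $J_{\rm thr}$. Together with Section 3, this gives the three exact entries of the table. It also gives a sharp prophet inequality: the supremum of $J^\star/\mathbb E[J_{\rm SA}]$ over instances is $1+\ln(1+\gamma)$. In the worst case, knowing the instance is of no help against SampleAware.

**Remark 4.2.** At the default $\gamma=10$ of [DHK26], the guarantee is below $3.40$ on every pool containing a positive. Their Table 1 gives ratios of mean ADAP cost to mean SampleAware cost of $3.02$ on mathematics and $4.16$ on coding. Those figures average ten orderings per problem, whereas our bound is an expectation over all orderings.

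### 4.1 Main ideas behind DEFER

Call $i+\gamma d_i$ the *price* of candidate $i$. Up to rounding, DEFER verifies candidates in order of price, so it stops near round $K$.

Consider the $k$-th best negative $x$ in a pool of size $N$. If it arrives at time $t$, its price is roughly $t(1+\gamma k/N)$ or more. It should therefore be verified with probability at most about $K/(N+\gamma k)$. Multiplying by $\gamma$ and summing over $k$ gives $K\ln(1+\gamma)$.

The difficulty is that $K$ depends on the same ordering as the price of $x$. We handle this by resampling the position of $x$ in two ways.

- We move $x$ among all $N$ positions. The number of positions at which it is verified is bounded by a number of generations.
- We move $x$ among the $k$ positions held by the $k$ best negatives. The number of positions at which it is verified is bounded by a number of verifications.

The two bounds fit together inside one budget $J_{\rm SA}$, and the random shift $\theta$ removes the rounding loss. The result is the inequality
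$$(N+\gamma k)\Pr(x\text{ is verified})\le\mathbb E[J_{\rm SA}].$$

## 5 Learning-Theoretic View of Agnostic Search

Now let $\mathcal Z$ be arbitrary, and let $\mathcal F$ be a class containing a nonempty filter. We assume that the minima over $\mathcal F$ used by our policies are measurable, as they are for countable classes. Define
$$\mathfrak R_{\mathcal F}(\gamma)=\inf_{\mathcal A}\ \sup_{(\mathcal D,h^\star):\,J_{\mathcal F}<\infty}\ \frac{\mathbb E[J(\mathcal A;h^\star,\mathcal D)]}{J_{\mathcal F}} .$$
Here $h^\star$ is unrestricted. The class limits only the benchmark.

**Definition 5.1.** The *centered star number* $\mathfrak s_0$ is the supremum of the $m$ for which there are points $z_1,\dots,z_m$ and filters $F_1,\dots,F_m\in\mathcal F$ with $z_i\in F_i$ and $z_j\notin F_i$ for all $j\ne i$. The *centered eluder dimension* $\mathfrak e_0$ is defined in the same way, but requires $z_j\notin F_i$ only for $j<i$.

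Thus $1\le\mathfrak s_0\le\mathfrak e_0$. Thresholds have $\mathfrak s_0=1$ and $\mathfrak e_0=\infty$.

In the realizable binary case, $h^\star$ is the indicator of a member of $\mathcal F$, and $J_{\mathcal F}=J^\star$. For $\gamma\ge1$, the optimal ratio in that case is between $\frac14\min\{\mathfrak s_0,\gamma\}$ and $6\min\{\mathfrak s_0,\gamma\}$ [DHK26, Theorems 6.2 and 6.3]. The agnostic problem calls for a different quantity.

**Definition 5.2.** The *depth* of $z$ under $\mathcal D$ is $\delta_{\mathcal D}(z)=\inf\{\mathcal D(F):z\in F\in\mathcal F\}$, with $\inf\emptyset=\infty$. Put $w_{\mathcal D}(z)=1/(1+\gamma\,\delta_{\mathcal D}(z))$. The *search capacity* of $\mathcal F$ is
$$\Psi=\Psi_{\mathcal F}(\gamma)=\sup_{\mathcal D\text{ finitely supported}}\ \gamma\,\mathbb E_{Z\sim\mathcal D}[w_{\mathcal D}(Z)] .$$

The smallest filter containing $z$ generates $w_{\mathcal D}(z)$ candidates per unit of cost. The capacity measures the verification cost of keeping up with that filter at every $z$ simultaneously.

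**Theorem 5.3.** *For every $\mathcal F$ and $\gamma>0$, $\mathfrak R_{\mathcal F}(\gamma)\ge\Psi$. This holds even for policies that know $\mathcal D$.*

### 5.1 Matching Upper Bound

Put $\mu=\mathfrak s_0\gamma/(\mathfrak s_0+\gamma)$, read as $\gamma$ if $\mathfrak s_0=\infty$. The next policy estimates depths from unlabeled samples.

> **Algorithm 2: $\mathcal A_{\rm depth}$**
>
> 1. Generate $n=\lceil\gamma(1+\sqrt\mu)\rceil$ reference scores $T=(Z_1,\dots,Z_n)$, and never verify them.
> 2. For $z\in\mathcal Z$, let $N_T(z)=\min_{F\in\mathcal F:\,z\in F}\#\{j\le n:Z_j\in F\}$, with $\min\emptyset=\infty$.
> 3. Generate further candidates one at a time. Verify a candidate with score $z$ with probability $v_T(z)=1/(1+\gamma N_T(z)/n)$. Stop at the first positive.

**Theorem 5.4.** *On every instance, $\mathbb E[J(\mathcal A_{\rm depth})]\le(\Psi+2\sqrt\mu+2)\,J_{\mathcal F}$.*

The proof needs no uniform convergence. It uses the fact that the empirical distribution of $T$ is itself one of the distributions in Definition 5.2. We next compare these bounds with the two combinatorial dimensions.

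**Theorem 5.5.** *Let $\mathcal F$ be any class containing a nonempty filter.*

*(a) For every $\gamma>0$, $\mu\le\Psi\le\mathfrak s_0\ln(1+\gamma/\mathfrak s_0)$, where the right side is read as $\gamma$ if $\mathfrak s_0=\infty$. For each finite value of $\mathfrak s_0$, each bound is attained by some class for all $\gamma$.*

*(b) For $\gamma\ge2$, $\Psi\ge\frac13\min\{\mathfrak e_0,\lfloor\log_2\gamma\rfloor\}$.*

*(c) For every $\gamma>0$, $\mathfrak R_{\mathcal F}(\gamma)\le\mathfrak e_0$. Moreover, $\lim_{\gamma\to\infty}\mathfrak R_{\mathcal F}(\gamma)=\mathfrak e_0$.*

Since $\mu\le\Psi$, Theorems 5.3 and 5.4 agree in the leading constant whenever $\Psi$ is large. Since $\mu\le\mathfrak s_0$, their additive gap is bounded uniformly in $\gamma$ whenever $\mathfrak s_0$ is finite.

**Corollary 5.6.** *As $\gamma\to\infty$, exactly one of the following holds.*

1. *$\mathfrak e_0<\infty$, and $\mathfrak R_{\mathcal F}(\gamma)\to\mathfrak e_0$.*
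2. *$\mathfrak s_0<\infty=\mathfrak e_0$, and $\mathfrak R_{\mathcal F}(\gamma)=\Theta(\log\gamma)$.*
3. *$\mathfrak s_0=\infty$, and $\mathfrak R_{\mathcal F}(\gamma)=(1+o(1))\gamma$.*

The corollary is immediate from Theorems 5.3–5.5.

**Remark 5.7.** Suppose each candidate is scored by $s$ reward models, and the benchmark may threshold any one of them. This class attains the upper bound in Theorem 5.5(a). Its optimal ratio is therefore $s\ln(1+\gamma/s)+O(\sqrt s)$, uniformly in $\gamma$.

## 6 Conclusion and Limitations

The constant-factor guarantee of [DHK26] extends neither to their hindsight benchmark nor to non-monotone rewards. In both cases the best possible factor is exactly $1+\ln(1+\gamma)$. For a general class, an agnostic guarantee independent of the costs exists exactly when the centered eluder dimension is finite.

Our lower bounds use instances with rare positives, so they need not describe a typical prompt. We have not evaluated DEFER empirically. For general classes, an additive gap of $2\sqrt\mu+2$ remains, and our policies must minimize over $\mathcal F$, which may be computationally expensive.

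## A Related Work

**Generative active search.** The closest work is [DHK26]. The model, the SampleAware benchmark, the results (1) and (2), and the realizable characterization all come from that paper. Their lower bound hides the positives at one point of a star, so it gives nothing for thresholds. Our Theorem 3.2 hides them at one of many nested scales.

**Universal schedules.** Logarithmic overheads for an unknown scale appear in restart strategies [LSZ93] and hyperbolic dovetailing [Kir09]. DEFER follows the same broad principle of advancing all strategies at equal cost. Our contribution is the exact constant, and an analysis against a benchmark that depends on the realized order.

**Prophet inequalities.** Sharp comparisons with hindsight are classical for selecting a large i.i.d. value [HK82]. In that problem, not knowing the distribution worsens the optimal ratio [CDFS19], which does not happen here. Online pen testing [QV23] obtains logarithmic ratios for selection with costly tests. Its objective is the value of the selected item, whereas ours is the cost of certifying a positive.

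**Labeling across score scales.** Fitas [Fit26] shows that estimating the whole best-of-$n$ accuracy curve has a logarithmic label cost. His upper bounds label score records, or sample from the envelope of the target densities. The envelope principle goes back to Shtarkov [Sht87], and $w_{\mathcal D}$ is an envelope of this kind. Those results concern estimation and coding, not the cost of finding a first positive.

**Disagreement and combinatorial dimensions.** The star number is from [HY15] and the eluder dimension from [RV13]. Their combinatorial and centered forms are studied in [LKFS22, Han24]. Our depth is Tukey's [Tuk75], with halfspaces replaced by $\mathcal F$. Lemma D.1 is a centered form of the bound in [HY15] on the disagreement coefficient, and we prove it for completeness. Sums resembling $\Psi$ occur in bandits with feedback graphs, where they are bounded through acyclic subgraphs, or through independence numbers with a logarithmic loss [ACG+17]. The estimates in Theorem 5.5 are analogous. What is new here is that these quantities give the optimal ratio of agnostic search.

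## B Appendix of Section 3

Write $L=\ln(1+\gamma)$.

**Proof of Theorem 3.1.**

*Step 1: The instance.* Take $\varepsilon>0$ small, and put $b=\varepsilon/(\gamma(1-\varepsilon))<1$. Let $Z$ be uniform on $[1,2]$ with probability $b$, and uniform on $[0,1)$ otherwise. Set $h^\star(z)=1$ for $z\ge1$ and $h^\star(z)=\varepsilon$ for $z<1$. This function is non-decreasing. Since $\gamma b(1-\varepsilon)=\varepsilon$, the solution of (1) is $\tau=\varepsilon$. Hence $J^\star=\gamma/\varepsilon$.

*Step 2: A choice available in hindsight.* Put $U_i=(1-Z_i)_+$ and
$$X=\min_{i:\,V_i=1}\ i\,(1+\gamma U_i).$$
Let $I$ be the first minimizer. Condition on all labels and on the scores of all positives. This determines $I$, and leaves the scores of the negatives i.i.d. uniform on $[0,1)$.

A positive $i<I$ must have $U_i>U_I$, so it does not outrank $I$. Each negative outranks $I$ with probability $U_I$. The conditional mean of $I+\gamma d_I$ is therefore at most $X$. By (3), $\mathbb E[J_{\rm SA}]\le\gamma+\mathbb E[X]$.

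*Step 3: The tail of $X$.* Let $p=\Pr(V_1=1)=b+(1-b)\varepsilon$ and
$$\Lambda=\mathbb E\Big[\frac{V_1}{1+\gamma U_1}\Big]=b+(1-b)\frac{\varepsilon L}{\gamma}.$$
By independence and $1-x\le e^{-x}$, for every $c>0$,
$$\Pr(X>c)\le\exp\Big(-\sum_{i\ge1}\Pr\big(V_1=1,\ i(1+\gamma U_1)\le c\big)\Big)=\exp\Big(-\mathbb E\Big[V_1\Big\lfloor\frac{c}{1+\gamma U_1}\Big\rfloor\Big]\Big)\le e^{p-c\Lambda}.$$
Thus $\mathbb E[X]\le e^p/\Lambda$. As $\varepsilon\to0$, we have $p\to0$ and $\gamma\Lambda/\varepsilon\to1+L$. Consequently
$$\frac{\mathbb E[J_{\rm SA}]}{J^\star}\le\varepsilon+\frac{e^p\varepsilon}{\gamma\Lambda}\longrightarrow\frac1{1+L}.\qquad\blacksquare$$

**Proof of Theorem 3.2.** Let $\mathcal D$ be uniform on $\{1,\dots,m\}$. For the class of thresholds, the $k$-th largest point has depth $k/m$. Apply Lemma B.2 below with $z_0=m$. Its constant is
$$\rho_0=\frac1{1+\gamma/m}+\sum_{k=1}^m\frac{\gamma}{m+\gamma k},$$
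which tends to $1+L$ as $m\to\infty$. The success function provided by the lemma is nonzero at just one point, so it is single-peaked. $\blacksquare$

**Proof of Theorem 3.3.**

*Lower bound.* Let $m=\lfloor\log_2\gamma\rfloor$, and put $\mathcal D(i)=2^{-i}/(1-2^{-m})$ for $i\in[m]$. Then $\mathcal D(i)\ge1/\gamma$ and $\mathcal D([i,\infty))\le2\mathcal D(i)$.

Let $h_i$ equal $\varepsilon$ at $i$ and $\varepsilon/\beta$ elsewhere. It is $\beta$-monotone. Under $h_i$, the threshold at $i$ gives
$$J_{\rm thr}\le\frac{1+2\gamma\mathcal D(i)}{\varepsilon\mathcal D(i)}\le\frac{3\gamma}{\varepsilon}.$$
The uniform average of the $h_i$ is everywhere at most $\varepsilon(1/\beta+1/m)\le2\varepsilon/\min\{\beta,m\}$. Apply Lemma B.1 with $\alpha=\varepsilon$ and $\lambda=2\varepsilon/(\gamma\min\{\beta,m\})$. For every policy, some $h_i$ then has ratio at least $(1-\varepsilon)\min\{\beta,m\}/6$. Let $\varepsilon\to0$.

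*Upper bound.* The bound $1+L$ follows from Theorem 4.1 and (4). For the other bound, put $g(z)=\inf_{z'\ge z}h^\star(z')$. Then $g$ is non-decreasing and $h^\star/\beta\le g\le h^\star$. Couple the labels so that every positive under $g$ is positive under $h^\star$. Any policy then stops no later under $h^\star$ than under $g$. By (2),
$$\mathbb E[J(\mathrm{ADAP};h^\star,\mathcal D)]\le154\,J_{\rm thr}(g,\mathcal D)\le154\beta\,J_{\rm thr}(h^\star,\mathcal D).\qquad\blacksquare$$

**Lemma B.1.** *Fix $\mathcal D$, functions $h_1,\dots,h_m:\mathcal Z\to[0,\alpha]$ with $\alpha<1$, and a probability vector $\pi$. Put $\bar h=\sum_j\pi_jh_j$. If $\lambda>0$ satisfies $\mathbb E[(\bar h(Z)-\gamma\lambda)_+]\le\lambda$, then every policy satisfies*
$$\sum_j\pi_j\,\mathbb E[J(\mathcal A;h_j,\mathcal D)]\ge\frac{1-\alpha}{\lambda}.$$

*Proof.* Run the policy while answering $0$ to every verification. Fix $c>0$, and consider the actions completed within total cost $c$. Let $G$ be the number of candidates these actions generate, and $Q$ the set of indices they verify. Then $G+\gamma|Q|\le c$.

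A true run agrees with this run until its first positive label. Hence
$$\Pr\big(J(\mathcal A;h_j,\mathcal D)>c\big)=\mathbb E\prod_{i\in Q}\big(1-h_j(Z_i)\big).$$
We have $1-x\ge e^{-x/(1-\alpha)}$ on $[0,\alpha]$. Jensen's inequality therefore gives
$$\sum_j\pi_j\Pr\big(J(\mathcal A;h_j,\mathcal D)>c\big)\ge\exp\Big(-\frac1{1-\alpha}\,\mathbb E\sum_{i\in Q}\bar h(Z_i)\Big).$$
The event $\{G\ge i\}$ is independent of $Z_i$, so
$$\mathbb E\sum_{i\in Q}\bar h(Z_i)\le\gamma\lambda\,\mathbb E|Q|+\mathbb E\sum_{i\le G}\big(\bar h(Z_i)-\gamma\lambda\big)_+\le\lambda\,\mathbb E\big[\gamma|Q|+G\big]\le\lambda c .$$
Integrating $e^{-\lambda c/(1-\alpha)}$ over $c>0$ proves the lemma. $\blacksquare$

**Lemma B.2.** *Let $\mathcal F$ be a class of filters, let $\mathcal D$ be finitely supported, and let $w=w_{\mathcal D}$ be as in Definition 5.2. Take a support point $z_0$ with $w(z_0)>0$, and put*
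$$\rho_0=w(z_0)+\gamma\,\mathbb E[w(Z)].$$
*For every policy and every $\rho<\rho_0$, there is an $h^\star$, nonzero at just one point, with $J_{\mathcal F}<\infty$ and $\mathbb E[J(\mathcal A)]\ge\rho\,J_{\mathcal F}$.*

*Proof.* Take $\varepsilon>0$ small. For each support point $z$ with $w(z)>0$, define
$$h_z=\frac{\varepsilon}{\mathcal D(z)\,w(z)}\,\mathbf 1_{\{z\}},\qquad \pi_z=\frac{\big(\gamma\mathcal D(z)+\mathbf 1\{z=z_0\}\big)\,w(z)}{\rho_0}.$$
The weights $\pi_z$ sum to one. Under $h_z$,
$$J_{\mathcal F}=\inf_{F\ni z}\frac{1+\gamma\mathcal D(F)}{\varepsilon/w(z)}=\frac1\varepsilon .$$
Put $\lambda=\varepsilon/\rho_0$. At these points the mixture is $\bar h(z)=\gamma\lambda+\lambda\mathbf 1\{z=z_0\}/\mathcal D(z_0)$, and elsewhere it is zero. Thus $\mathbb E[(\bar h(Z)-\gamma\lambda)_+]=\lambda$.

By Lemma B.1, the expected cost under some $h_z$ is at least $(1-\alpha)\rho_0/\varepsilon$, where $\alpha=\max_zh_z(z)$. Since $\alpha\to0$ as $\varepsilon\to0$, the claim follows. $\blacksquare$

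## C Appendix of Section 4

Write $\langle u\rangle=\lfloor u+\theta\rfloor$. This map is non-decreasing, and it satisfies $\langle u+1\rangle=\langle u\rangle+1$ and $\mathbb E_\theta\langle u\rangle=u$.

For an ordering $\sigma$ and a candidate $y$, let $t_\sigma(y)$ be the position of $y$, and let $d_\sigma(y)$ be the number of earlier candidates that outrank it. The price of $y$ is $p_\sigma(y)=t_\sigma(y)+\gamma d_\sigma(y)$, and $y$ is due in round $\langle p_\sigma(y)\rangle$. Therefore a negative $x$ is verified under $\sigma$ exactly when
$$\langle p_\sigma(x)\rangle\le\langle p_\sigma(y)\rangle\ \text{ for every positive }y,\ \text{ with strict inequality if $y$ outranks $x$.} \tag{5}$$

**Proof of Theorem 4.1.**

*Step 1: Finite pools.* DEFER stops in round $\langle K\rangle$. It generates at most $\langle K\rangle$ candidates and verifies exactly one positive. These actions cost at most $\mathbb E[K]+\gamma=\mathbb E[J_{\rm SA}]$ in expectation. By Lemma C.1, the expected cost of verifying negatives is at most
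$$\mathbb E[J_{\rm SA}]\sum_{k=1}^{N-1}\frac{\gamma}{N+\gamma k}\le\mathbb E[J_{\rm SA}]\int_0^N\frac{\gamma\,du}{N+\gamma u}=\mathbb E[J_{\rm SA}]\ln(1+\gamma).$$
This proves (a).

*Step 2: Independent draws.* Let $J^{(N)}$ and $J^{(N)}_{\rm SA}$ be the two costs on the pool formed by the first $N$ draws. Set both to zero if this pool has no positive. Given the unordered pool, including its keys and labels, the order is uniform. Step 1 thus gives
$$\mathbb E[J^{(N)}]\le\big(1+\ln(1+\gamma)\big)\,\mathbb E[J^{(N)}_{\rm SA}].$$
Let $K$ refer to the infinite sequence. It is finite almost surely, and for $N\ge K+1$ we have $J^{(N)}=J(\mathrm{DEFER})$ and $J^{(N)}_{\rm SA}=J_{\rm SA}$. Moreover, $J^{(N)}_{\rm SA}$ is at most $1+\gamma$ times the index of the first positive, which is integrable. Fatou's lemma on the left and dominated convergence on the right prove (b). $\blacksquare$

**Lemma C.1.** *In setting (a), let $x$ be the $k$-th highest-ranked negative. Then*
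$$(N+\gamma k)\Pr(x\text{ is verified})\le\mathbb E[J_{\rm SA}].$$

*Proof.* Fix an ordering $\sigma$ and a shift $\theta$. Throughout, $K$ is the least price of a positive under $\sigma$. Let $A$ be the set of the $k-1$ negatives that outrank $x$, and let $\omega$ be $\sigma$ with $x$ deleted. For $n\in[N]$, define
$$a(n)=\#\{\text{members of $A$ among the first $n-1$ entries of }\omega\},\qquad W(n)=n+\gamma a(n).$$
Then $W(1)=1\le K$ and $W(n+1)\ge W(n)+1$. Set
$$n^\star=\max\{n\in[N]:\langle W(n)\rangle\le\langle K\rangle\}.$$

*Step 1: Moving $x$ among all positions.* Let $\sigma'_n$ be $\omega$ with $x$ inserted at position $n$. We claim that if $x$ is verified under $\sigma'_n$, then $n\le n^\star$.

Let $y$ be any positive. We show that $\langle p_{\sigma'_n}(x)\rangle\le\langle p_\omega(y)\rangle$, in three cases.

- If $y$ precedes $x$ in $\sigma'_n$, then $p_{\sigma'_n}(y)=p_\omega(y)$, and (5) applies.
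- If $y$ follows $x$ and outranks it, then $p_{\sigma'_n}(y)=p_\omega(y)+1$, and the strict inequality in (5) applies.
- If $y$ follows $x$ and is outranked by it, then $t_\omega(y)\ge n$. Every candidate counted by $d_{\sigma'_n}(x)$ is also counted by $d_\omega(y)$. Hence $p_{\sigma'_n}(x)\le p_\omega(y)$.

Also $W(n)\le p_{\sigma'_n}(x)$ and $p_\omega(y)\le p_\sigma(y)$. Taking $y$ with $p_\sigma(y)=K$ gives $\langle W(n)\rangle\le\langle K\rangle$, as claimed.

*Step 2: Moving $x$ among the top negatives.* Let $t_1<\dots<t_k$ be the positions of $A\cup\{x\}$ in $\sigma$. Form $\sigma''_j$ by placing $x$ at $t_j$ and placing $A$, in its original order of arrival, at the other $k-1$ of these positions. All other candidates stay where they are. We claim that if $x$ is verified under $\sigma''_j$, then $j\le a(n^\star)+1$.

First, $a(t_j)=j-1$. Indeed, if $t_j\le t_\sigma(x)$, the first $t_j-1$ entries of $\omega$ and $\sigma$ agree. If $t_j>t_\sigma(x)$, those entries of $\omega$ are the first $t_j$ entries of $\sigma$ with $x$ removed. In both cases they include exactly $j-1$ members of $A$. It follows that $W(t_j)\le p_{\sigma''_j}(x)$.

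Now suppose $x$ is verified under $\sigma''_j$, and let $y$ be any positive. Its position is the same in $\sigma$ and $\sigma''_j$. We show that $d_{\sigma''_j}(y)\le d_\sigma(y)$.

- If $x$ outranks $y$, then all of $A\cup\{x\}$ outranks $y$, so the two counts are equal.
- If $y$ outranks $x$, then $y$ follows $x$ in $\sigma''_j$, since otherwise its price would be smaller than that of $x$, contrary to (5). Let $\ell$ be the number of positions $t_1,\dots,t_k$ that precede $y$. In $\sigma''_j$, they hold $x$ and the first $\ell-1$ members of $A$ to arrive. Those $\ell-1$ members also precede $y$ in $\sigma$, and $x$ does not outrank $y$. The inequality follows.

Take $y$ with $p_\sigma(y)=K$. By (5),
$$\langle W(t_j)\rangle\le\langle p_{\sigma''_j}(x)\rangle\le\langle p_{\sigma''_j}(y)\rangle\le\langle K\rangle .$$
Thus $t_j\le n^\star$, and $j-1=a(t_j)\le a(n^\star)$.

*Step 3: Counting.* Now let $\sigma$ and $\theta$ be independent and uniform, and write $P=\Pr(x\text{ is verified})$. For an independent uniform $n\in[N]$, the ordering $\sigma'_n$ is uniform. For an independent uniform $j\in[k]$, so is $\sigma''_j$. Both are independent of $\theta$. Steps 1 and 2 give
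$$NP\le\mathbb E[n^\star],\qquad kP\le\mathbb E[a(n^\star)]+1 .$$
Adding $\gamma$ times the second inequality to the first,
$$(N+\gamma k)P\le\mathbb E[W(n^\star)]+\gamma .$$

*Step 4: Rounding loses nothing.* By (3), it remains to show that $\mathbb E_\theta[W(n^\star)]\le K$ for each fixed $\sigma$.

We always have $W(n^\star)<K+1$. If no value of $W$ lies in $(K,K+1)$, we are done. Otherwise exactly one does, say $W(n_0)=K+u$ with $0<u<1$. Then $n_0\ge2$ and $W(n_0-1)\le K+u-1<K$.

The difference $\langle K+u\rangle-\langle K\rangle$ takes values in $\{0,1\}$ and has mean $u$. So $n^\star=n_0$ with probability $1-u$, and $n^\star=n_0-1$ with probability $u$. Hence
$$\mathbb E_\theta[W(n^\star)]\le(1-u)(K+u)+u(K+u-1)=K.\qquad\blacksquare$$

## D Appendix of Section 5

**Proof of Theorem 5.3.** For every finitely supported $\mathcal D$ with $\mathbb E[w_{\mathcal D}(Z)]>0$, Lemma B.2 shows that the ratio is at least $\gamma\,\mathbb E[w_{\mathcal D}(Z)]$. Take the supremum over $\mathcal D$. $\blacksquare$

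### D.1 Proof of Theorem 5.4

Fix $F\in\mathcal F$ with $J_F<\infty$. Put $q=\mathcal D(F)$ and $s=\mathbb E[h^\star(Z)\mathbf 1\{Z\in F\}]$, so that $J_F=(1+\gamma q)/s$. Let $\widehat{\mathcal D}$ be the empirical distribution of $T$.

*Step 1: Condition on the reference sample.* Given $T$, each later round has expected cost $C=1+\gamma\,\mathbb E_{Z\sim\mathcal D}[v_T(Z)]$. For $z\in F$ we have $N_T(z)\le n\widehat{\mathcal D}(F)$. Each round therefore succeeds with probability at least $s/(1+\gamma\widehat{\mathcal D}(F))$. The rounds are conditionally i.i.d., so
$$\mathbb E[J(\mathcal A_{\rm depth})]\le n+\frac1s\,\mathbb E\big[C\,(1+\gamma\widehat{\mathcal D}(F))\big]. \tag{6}$$

*Step 2: Leave one point out.* Define $C_j$ like $C$, but omit $Z_j$ from the count in $N_T$, keeping the denominator $n$. Then $C\le C_j$, and $C_j$ is independent of $Z_j$. All the $C_j$ have the same mean $\bar C$. Hence
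$$\mathbb E\big[C\,(1+\gamma\widehat{\mathcal D}(F))\big]\le\bar C+\frac\gamma n\sum_{j=1}^n\mathbb E\big[C_j\mathbf 1\{Z_j\in F\}\big]=\bar C\,(1+\gamma q). \tag{7}$$

*Step 3: Bound $\bar C$.* In computing $\mathbb E[C_j]$, we may use $Z_j$ as the fresh point. Its minimum count among the other $n-1$ points is $n\delta_{\widehat{\mathcal D}}(Z_j)-1$. Put $a=1-\gamma/n\in(0,1)$. Averaging over $j$ gives
$$\bar C=1+\gamma\,\mathbb E_T\,\mathbb E_{Z\sim\widehat{\mathcal D}}\Big[\frac1{a+\gamma\delta_{\widehat{\mathcal D}}(Z)}\Big].$$
For $u\ge0$ we have $a+u\ge a(1+u)$, and so
$$\frac1{a+u}\le\frac1{1+u}+\frac{1-a}{a}\cdot\frac1{(1+u)^2}.$$
Our choice of $n$ gives $(1-a)/a=\gamma/(n-\gamma)\le1/\sqrt\mu$. Since $\widehat{\mathcal D}$ is finitely supported, Definition 5.2 and Lemma D.1 yield $\bar C\le1+\Psi+\sqrt\mu$.

*Step 4: Combine.* We have $n\le(1+\sqrt\mu)(1+\gamma)\le(1+\sqrt\mu)J_F$. By (6) and (7),
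$$\mathbb E[J(\mathcal A_{\rm depth})]\le(\Psi+2\sqrt\mu+2)\,J_F .$$
Take the infimum over $F$. $\blacksquare$

**Lemma D.1.** *Every finitely supported $\mathcal D$ satisfies*
$$\gamma\,\mathbb E[w_{\mathcal D}(Z)]\le\mathfrak s_0\ln(1+\gamma/\mathfrak s_0),\qquad\gamma\,\mathbb E[w_{\mathcal D}(Z)^2]\le\mu .$$

*Proof.* If $\mathfrak s_0=\infty$, both right sides are $\gamma$, and $w_{\mathcal D}\le1$ suffices. Suppose $\mathfrak s_0<\infty$, and fix $r\ge0$.

Depths are attained, because $\mathcal D(F)$ takes finitely many values. Cover the support points of depth at most $r$ by an inclusion-minimal family of filters, each of mass at most $r$. Each of these filters contains a point that lies in none of the others, so there are at most $\mathfrak s_0$ of them. Hence $\Pr(\delta_{\mathcal D}(Z)\le r)\le\mathfrak s_0r$.

Thus $\delta_{\mathcal D}(Z)$ stochastically dominates the uniform distribution on $[0,1/\mathfrak s_0]$. For $\ell\in\{1,2\}$,
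$$\gamma\,\mathbb E[w_{\mathcal D}(Z)^\ell]\le\mathfrak s_0\int_0^{1/\mathfrak s_0}\frac{\gamma\,dr}{(1+\gamma r)^\ell}.$$
Evaluating the two integrals gives the two bounds. $\blacksquare$

### D.2 Proof of Theorem 5.5

*Part (a).* The upper bound is Lemma D.1. Under the uniform distribution on a star of size $m$, each point of the star has depth $1/m$. So $\Psi\ge\gamma m/(m+\gamma)$ for every finite $m\le\mathfrak s_0$, which gives $\Psi\ge\mu$.

The class of singletons on $s$ points has $\mathfrak s_0=s$. By concavity, every $\mathcal D$ satisfies
$$\sum_z\frac{\gamma\mathcal D(z)}{1+\gamma\mathcal D(z)}\le\frac{s\gamma}{s+\gamma},$$
so this class attains the lower bound.

For the upper bound, take $\mathcal Z=\mathbb R^s$ with the filters $\{z:z_i\ge t\}$. The basis vectors $e_i$ form a star. Filters on the same coordinate are nested, so no star is larger, and $\mathfrak s_0=s$. Let $\mathcal D$ be uniform on the points $ke_i$, for $k\in[m]$ and $i\in[s]$. The depth of $ke_i$ is $k/(sm)$. Therefore
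$$\Psi\ge s\sum_{k=1}^m\frac{\gamma}{sm+\gamma k}\ \longrightarrow\ s\ln(1+\gamma/s)\qquad\text{as }m\to\infty .$$

*Part (b).* Take points $z_1,\dots,z_m$ and filters $F_1,\dots,F_m$ witnessing $\mathfrak e_0\ge m$. For $\lambda\in(0,1)$, let $\mathcal D(z_i)$ be proportional to $\lambda^i$. The filter $F_i$ omits all earlier points, so $\delta_{\mathcal D}(z_i)\le\mathcal D(z_i)/(1-\lambda)$. Thus
$$\Psi\ge\sum_{i=1}^m\frac{\gamma\mathcal D(z_i)}{1+\gamma\mathcal D(z_i)/(1-\lambda)}. \tag{8}$$
Choose $\lambda=1/2$ and $m=\min\{\mathfrak e_0,\lfloor\log_2\gamma\rfloor\}$. Then $\gamma\mathcal D(z_i)\ge1$, so every term is at least $1/3$.

*Part (c).* In (8), let $\gamma\to\infty$ and then $\lambda\to0$. With Theorem 5.3, this gives $\liminf_{\gamma\to\infty}\mathfrak R_{\mathcal F}(\gamma)\ge m$ for every finite $m\le\mathfrak e_0$. Lemma D.2 gives $\mathfrak R_{\mathcal F}(\gamma)\le\mathfrak e_0$. $\blacksquare$

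**Lemma D.2.** *If $\mathfrak e_0<\infty$, there is a deterministic policy whose cost, on every sequence of scores and labels, is at most $\mathfrak e_0$ times the cost of every filter in $\mathcal F$ on that sequence.*

*Proof.* For a score sequence $z_1,z_2,\dots$, define
$$r_i=\min_{F\in\mathcal F:\,z_i\in F}\#\{j\le i:z_j\in F\},\qquad m_n=\min_{\emptyset\ne F\in\mathcal F}\#\{j\le n:z_j\in F\}.$$

*Step 1: The policy.* Suppose $n$ candidates have been generated. Give the verification of an unverified candidate $i\le n$ the price $i+\gamma r_i$. Give generation the price $n+1+\gamma(m_n+1)$. The policy always takes an action of least price, breaking ties by a fixed rule.

Let $B$ be the least value of $i+\gamma r_i$ over positives $i$. A filter that stops at $i$ pays at least $i+\gamma r_i$, so every filter pays at least $B$. We may assume $B<\infty$.

For $i>n$ we have $r_i\ge m_n+1$. Hence, until the policy stops, an action of price at most $B$ is available: verify the minimizing positive if it has been generated, and generate otherwise. Only finitely many actions have price at most $B$, so the policy stops.

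Let $n$ now be the final number of generated candidates. The last generation had price at most $B$, and $m_n\le m_{n-1}+1$. Therefore
$$n+\gamma m_n\le B. \tag{9}$$
Put $r=\lfloor B/\gamma\rfloor$. Then $r\ge m_n$, and every verified candidate has $r_i\le r$.

*Step 2: In any score sequence, at most $r\mathfrak e_0$ indices have $r_i\le r$.* Each such index $i$ has a filter $F_i\ni z_i$ containing at most $r-1$ earlier entries. Color these indices in increasing order with $r$ colors. Give $i$ a color not used by any earlier index $j$ with $z_j\in F_i$. Each color class, with its filters, satisfies the condition defining $\mathfrak e_0$. So it has at most $\mathfrak e_0$ members.

*Step 3: Account for generation.* Pick a point in a filter attaining $m_n$. For the analysis only, append $r-m_n$ copies of it to $z_1,\dots,z_n$. The $\ell$-th copy has $r_{n+\ell}\le m_n+\ell\le r$. By Step 2, the number $N_{\rm ver}$ of verifications satisfies $N_{\rm ver}+r-m_n\le r\mathfrak e_0$. With (9), the total cost is
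$$n+\gamma N_{\rm ver}\le(n+\gamma m_n)+\gamma r(\mathfrak e_0-1)\le\mathfrak e_0B.\qquad\blacksquare$$
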